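\documentclass[reqno,11pt]{amsart}
\numberwithin{equation}{section}
\usepackage{amsmath,amssymb}

\newcommand{\mA}{\mathbb{A}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\hC}{\widehat{\mathbb{C}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Cl}{\operatorname{Cl}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\wind}{\operatorname{wind}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\mopt}{\mu_{\mathrm{opt}}}
\newcommand{\mrat}{\mu_{\mathrm{rat}}}
\newcommand{\mess}{\mu_{\mathrm{ess}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
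\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\begin{document}

\title[Finite-dimensional controllers over $H^\infty$]{Finite-dimensional controllers for stabilizable plants over $H^\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A plant that is stabilizable over $H^\infty$ need not be stabilized by any rational controller. For scalar plants, with no regularity assumed at the boundary, we show that there are exactly two obstructions. The reciprocal of the controller must follow a continuous path that avoids the cluster sets of the plant. Moreover, once the cluster sets are filled in away from this path, they must contain no plant with a smaller Nyquist count of unstable poles. The same argument gives an exact robust stabilization criterion for scalar frequency response templates of any compact connected shape without holes. For matrix plants, we show that only the first obstruction occurs if the logarithm of the boundary oscillation is not integrable, and that this condition is sharp. For matrix plants that are continuous at almost every boundary point, we give a formula for the best stability margin of rational controllers.
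\end{abstract}

\maketitle

\section{Introduction}

We start from the {\em stabilization problem} over the algebra $H^\infty$ of bounded holomorphic functions on the unit disk $\mD$. Plants and controllers are matrices over the field of fractions of $H^\infty$. An $m\times p$ controller $C$ {\em stabilizes} a $p\times m$ plant $P$ if
$$
H(P,C):=\begin{bmatrix} P\\ I\end{bmatrix}(I-CP)^{-1}\begin{bmatrix} -C& I\end{bmatrix}
$$
exists and has entries in $H^\infty$. The {\em stability margin} $\mu_{P,C}$ is then $\|H(P,C)\|_\infty^{-1}$, and otherwise it is $0$. The theory supplies a controller as complicated as the plant, whereas the controller that is built is usually finite-dimensional, that is, rational. So one wants to know
\begin{enumerate}
\item which stabilizable plants are stabilized by a rational controller, and
\item how large a stability margin a rational controller can achieve.
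\end{enumerate}

The usual approach is to design $C$ for a rational approximation $P_0$ of $P$. One then appeals to an inequality such as
$$
\mu_{P,C}\geq \mu_{P_0,C}-d_\nu(P_0,P),
$$
where $d_\nu$ is the $\nu$-metric of Vinnicombe \cite{Vin}. This metric was carried over to nonrational classes in \cite{BalSas}, and a version for $H^\infty$ was proposed in \cite{Sas}. Approximation answers both questions for plants that are limits of rational ones; see \cite{CurGlo}, \cite{GeoSmi}. But already the example $e^{-sT}s/(s-a)$ of \cite{Sas} is not such a limit. Its Nyquist plot accumulates on the whole unit circle, so its $\nu$-distance from every rational plant is at least $1/\sqrt2$. There are existence theorems for finite-dimensional controllers for particular classes of distributed and delay systems, for instance \cite{Sch}, \cite{KKT}, \cite{Log}. We know of no earlier criterion that covers all stabilizable plants, even scalar ones.

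In this article we keep two tools from \cite{Sas}: the dilations $f(r\,\cdot)$, and the winding number on circles close to the unit circle $\mT$. We use no property of the metric. In place of a ball around a rational plant, we use the {\em cluster sets} $\Cl(P,\zeta)$, which consist of all limit values of $P$ at $\zeta\in\mT$.

The answer is simplest for a scalar $P$ that is bounded near $\mT$ and whose cluster sets do not separate the plane:
\begin{quote}
{\em Such a $P$ is stabilized by a rational controller if and only if no meromorphic function $Q$ with fewer poles in $\mD$ satisfies $\Cl(Q,\zeta)\subset\Cl(P,\zeta)$ for all $\zeta\in\mT$.}
\end{quote}
Our main result, Theorem~\ref{thm_main}, treats every scalar stabilizable plant and every prescribed margin. It also gives the least number of unstable closed loop poles that rational controllers can leave.

The proof rests on a duality theorem for frequency response templates. For a bounded template whose fibres are connected and have no holes, consider the scalar plants near the template with a given number of unstable poles. We show that they have a common controller exactly when the template contains no plant with fewer unstable poles (Theorem~\ref{thm_robust}). For disks, this link between robust stabilization and approximation is due to Glover \cite{Glo}. See also \cite{Kim} and \cite{GloMcF} for disks, and \cite{Tan} for gain intervals.

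The analytic step is a continuity method for a nonlinear Riemann--Hilbert problem, in the manner of Shnirel'man \cite{Shn} and Forstneri\v{c} \cite{For}. When there are no poles, Proposition~\ref{prop_RH} is contained in their work. It is also closely related to the winding number conditions for optimal analytic selections in \cite{HelMar}, \cite{Slo}, and to the argument principle tests of \cite{Glb}. What we add is the identification of the obstruction as a plant with fewer poles, and the passage to arbitrary cluster sets. Minimality of the number of poles replaces the a priori estimates, so the proof does not depend on these papers.

For matrix plants our results need a restriction on the diameter $\osc_P(\zeta)$ of the cluster sets. If $\log\osc_P$ is not integrable, then it is enough to avoid the cluster sets continuously (Theorem~\ref{thm_szego}). If $\osc_P=0$ almost everywhere, as for delay systems, then we obtain a formula for the best rational margin (Theorem~\ref{thm_margin}). We do not solve the unrestricted matrix problem, which we show contains the spectral Nevanlinna--Pick problem. Nor do we bound the order of the controller.

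The sections have the following contents.
\begin{enumerate}
\item Section~\ref{sec_recap} fixes the notation.
\item Section~\ref{sec_scalar} treats scalar plants, and Subsection~\ref{subsec_robust} applies the result to robust stabilization.
\item Section~\ref{sec_matrix} treats matrix plants. Coefficients are complex until Subsection~\ref{subsec_real}, which gives the real versions.
\item Section~\ref{sec_examples} contains examples, including the one that shows sharpness.
\end{enumerate}

\section{Recap of graphs, margins and cluster sets}\label{sec_recap}

\subsection{The notation $\Gamma_P,\Lambda_C$:}
Let $\Gr_k$ be the manifold of $k$-dimensional subspaces of $\mC^{p+m}$. Away from poles, set
$$
\Gamma_P(z)=\{(P(z)u,u):u\in\mC^m\},\qquad \Lambda_C(z)=\{(y,C(z)y):y\in\mC^p\}.
$$
These extend across the poles as holomorphic maps into $\Gr_m$ and $\Gr_p$. The matrix $H(P,C)(z)$ is the projection onto $\Gamma_P(z)$ along $\Lambda_C(z)$. A plant is stabilizable if and only if it has a coprime factorization \cite{Ino}, \cite{Smi}. In that case $\Gamma_P(z)$ is the range of $G(z)$, where $G$ is a matrix over $H^\infty$ that has a left inverse $G^\ell$ over $H^\infty$.

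The rational controllers that we construct can be taken finite at any one prescribed point of $\overline\mD$. So they can be taken proper, in discrete or in continuous time.

\subsection{The notation $\delta,\mu,\chi$:}
For subspaces $X,X'$ of equal dimension, the {\em gap} $\delta(X,X')$ is the norm of the difference of their orthogonal projections. It equals the largest distance from a unit vector of $X$ to $X'$. Hence, for idempotents $\Pi,\Pi'$ of equal rank,
\begin{equation}\label{eq_gap}
\delta(\operatorname{ran}\Pi,\operatorname{ran}\Pi')\leq\|\Pi-\Pi'\|,\qquad
\delta(\ker\Pi,\ker\Pi')\leq\|\Pi-\Pi'\|.
\end{equation}
For $X\in\Gr_m$ and $Y\in\Gr_p$, let $\mu(X,Y)$ be the smallest distance from a unit vector of $X$ to $Y$. This is the sine of the smallest angle between $X$ and $Y$, and it is $1$-Lipschitz in each variable for the gap. It is positive exactly when $X$ and $Y$ are complementary. Its reciprocal is then the norm of the projection onto $X$ along $Y$. Thus
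\begin{equation}\label{eq_margin}
\mu_{P,C}=\inf_{z\in\mD}\mu(\Gamma_P(z),\Lambda_C(z)).
\end{equation}
If $p=m=1$, we identify $\Gr_1$ with $\hC=\mC\cup\{\infty\}$, so that $\Gamma_P=P$ and $\Lambda_C=1/C$. Both $\delta$ and $\mu$ then become the chordal distance
$$
\chi(w,w')=\frac{|w-w'|}{\sqrt{1+|w|^2}\sqrt{1+|w'|^2}}.
$$

\subsection{The notation $\Cl$ and $\osc$:}
For $\zeta\in\mT$, the {\em cluster set} $\Cl(P,\zeta)$ consists of all limits of $\Gamma_P(z_j)$ with $z_j\in\mD$, $z_j\to\zeta$. It is nonempty, compact and connected, being a decreasing intersection of such sets. The set
$$
\Cl(P):=\{(\zeta,X):\zeta\in\mT,\ X\in\Cl(P,\zeta)\}
$$
is compact. So the diameter $\osc_P(\zeta)$ of $\Cl(P,\zeta)$ in the gap is upper semicontinuous. We use the same notation for any holomorphic map $\mD\to\hC$.

The {\em graph} of a map will always mean its graph over $\mT$. By compactness, every neighbourhood of $\Cl(P)$ contains the graph of $\Gamma_P(r\,\cdot)$ for all $r<1$ close enough to $1$.

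\subsection{The notation $\mopt,\mrat,\mess$:}
Let $\mopt(P)$ be the supremum of $\mu_{P,C}$ over all $C$, and let $\mrat(P)$ be the supremum over rational $C$. Set
$$
\mess(P)=\sup_{Y}\ \min_{(\zeta,X)\in\Cl(P)}\mu(X,Y(\zeta)),
$$
where $Y$ runs through the continuous maps $\mT\to\Gr_p$. By \eqref{eq_margin},
\begin{equation}\label{eq_easy}
\mrat(P)\leq\min\{\mopt(P),\mess(P)\}.
\end{equation}

\begin{lemma}\label{lem_section}
Let $U\subset\mT\times\Gr_p$ be open.
\begin{enumerate}
\item If its fibres $U_\zeta$ are all nonempty, and are connected for a dense set of $\zeta$, then $U$ contains the graph of a continuous map.
\item If $U$ contains the graph of a continuous map, then it contains the graph of $\Lambda_C$ for some rational $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Divide $\mT$, at points of the dense set, into closed arcs so short that $U$ has a constant section over each. At a division point, join the two constants by a path in the fibre. This path also lies in the nearby fibres, so it can be traversed over a short arc.

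(2) Complex vector bundles over $\mT$ are trivial. So the map is the range of a continuous matrix function of full column rank, with upper $p\times p$ block $D_C$ and lower block $N_C$. Approximate both blocks by Laurent polynomials with $\det D_C\not\equiv0$, and take $C=N_CD_C^{-1}$.
\end{proof}

For $0\leq\beta<1$, the set $\{Y:\mu(X,Y)>\beta\}$ is connected, since it corresponds to a convex set of operators $X^\perp\to X$. So if $\osc_P$ vanishes on a dense set, the lemma gives
\begin{equation}\label{eq_pointwise}
\mess(P)=\inf_{\zeta\in\mT}\ \max_{Y\in\Gr_p}\ \min_{X\in\Cl(P,\zeta)}\mu(X,Y).
\end{equation}

\subsection{The notation $\wind$ and $W$:}
We write $\wind$ for the winding number of a zero-free continuous function on $\mT$. Let $F$ be continuous and zero-free on an annulus $\mA_\rho=\{z:\rho<|z|<1\}$. Then $\wind F(r\,\cdot)$ is the same for all $r\in(\rho,1)$, and as in \cite{Sas} we call it $W(F)$. If $F$ is also meromorphic in $\mD$, then $W(F)$ is the number of its zeros minus the number of its poles.

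\section{Rational controllers when $p=m=1$}\label{sec_scalar}

\begin{definition}
A {\em template} is a compact set $\cK\subset\mT\times\hC$ such that, for every $\zeta\in\mT$, the fibre $\cK_\zeta$ and its complement in $\hC$ are nonempty and connected. It is {\em bounded} if $\cK\subset\mT\times\mC$.

We write $\cM(\cK)$ for the set of holomorphic maps $Q:\mD\to\hC$ with $\Cl(Q)\subset\cK$. We write $\cR(\cK)$ for the set of rational maps $c$ whose graph misses $\cK$. The constant map $\infty$ counts as rational.
\end{definition}

By Lemma~\ref{lem_section}, $\cR(\cK)$ is never empty.

\begin{notation}
Let $Q:\mD\to\hC$ be holomorphic, and let $c$ be a rational map whose graph misses $\Cl(Q)$. Then $n(Q,c)$ denotes the number of solutions of $Q(z)=c(z)$ in $\mD$. If locally $Q=N/D$ and $c=a/b$ in lowest terms, the solutions are counted as zeros of $bN-aD$. The number is finite, since $\chi(Q,c)$ is bounded below near $\mT$. We write $n(Q):=n(Q,\infty)$ for the number of poles in $\mD$.
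\end{notation}

For a plant $P$ and $C=1/c$, the number $n(P,c)$ counts the unstable closed loop poles. If it is $0$, then $H(P,C)$ is holomorphic in $\mD$, and the maximum principle gives
\begin{equation}\label{eq_boundary_margin}
\mu_{P,C}=\min_{(\zeta,w)\in\Cl(P)}\chi(w,c(\zeta))>0 .
\end{equation}

The next four propositions lead to the duality theorem. The first says that, in a limit, poles can be lost but the boundary constraint is kept.

\begin{proposition}\label{prop_compact}
Let $\cL\subset\mT\times\mC$ be compact, with $\mC\setminus\cL_\zeta$ connected for every $\zeta$. Let $f_j$ be meromorphic in $\mD$ with at most $k$ poles, and continuous up to $\mT$ with finite values there. Suppose that every neighbourhood of $\cL$ contains the graph of $f_j$ for all large $j$. Then a subsequence converges, locally uniformly off a finite subset of $\mD$, to a meromorphic $f$ with $n(f)\leq k$ and $\Cl(f)\subset\cL$.
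\end{proposition}
\begin{proof}
Let $B_j$ be a finite Blaschke product whose zeros are the poles of $f_j$. The functions $B_jf_j$ are uniformly bounded. Along a subsequence, $B_j\to B$ and $B_jf_j\to g$ locally uniformly. Here $B$ is a finite Blaschke product of degree at most $k$, because a factor whose zero tends to $\mT$ has a unimodular constant as its limit. Set $f=g/B$, which is bounded near $\mT$.

Let $\zeta_0\in\mT$ and $w_0\in\mC\setminus\cL_{\zeta_0}$. By Runge's theorem there is a polynomial $\pi$, of degree $d$ say, with $|\pi|<1$ on $\cL_{\zeta_0}$ and $|\pi(w_0)|>1$. There is an open arc $I\ni\zeta_0$ on which $|\pi(f_j)|\leq1$ for all large $j$. The functions $B_j^d\,\pi(f_j)$ belong to the disk algebra $A(\mD)$ and are bounded by a constant $M\geq1$. Hence
$$
|B_j(z)^d\,\pi(f_j(z))|\leq M^{\omega(z)},
$$
where $\omega(z)$ is the harmonic measure of $\mT\setminus I$ at $z$. Letting first $j\to\infty$ and then $z\to\zeta_0$, we get $\limsup_{z\to\zeta_0}|\pi(f(z))|\leq1$. So $w_0\notin\Cl(f,\zeta_0)$.
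\end{proof}

We now enclose a template in a set with a real analytic boundary.

\begin{definition}
A {\em tube} with {\em core} $R$ is a function
$$
\phi(z,\eta)=R(z)+a_1(z)\eta+\dots+a_J(z)\eta^J
$$
with the following properties. The function $R$ is rational and has no poles on $\mT$. The $a_j$ are Laurent polynomials. There is a $\tau>1$ such that $\phi(\zeta,\cdot)$ is injective on $\{|\eta|<\tau\}$ for every $\zeta\in\mT$.

For $0<t\leq\tau$ we set $\cT_t=\{(\zeta,\phi(\zeta,\eta)):\zeta\in\mT,\ |\eta|<t\}$, which is open in $\mT\times\mC$.
\end{definition}

\begin{proposition}\label{prop_tube}
Let $\cK$ be a bounded template, $U\subset\mT\times\mC$ an open neighbourhood of $\cK$, and $Q\in\cM(\cK)$. Then there is a tube with $\cK\subset\cT_1\subset\overline{\cT_1}\subset U$ whose core satisfies $n(R)=n(Q)$.
\end{proposition}
\begin{proof}
Each $\cK_\zeta$ has a neighbourhood basis of Jordan domains. If it is a point, use disks. Otherwise use the level curves of the Riemann map of its complement. By compactness, we can divide $\mT$ into consecutive closed arcs $I_j$ and find Jordan domains $V_j$ with
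$$
\cK_\zeta\subset V_j\subset\overline{V_j}\subset U_\zeta\qquad(\zeta\in I_j).
$$
At the common endpoint $\zeta_j$ of $I_j$ and $I_{j+1}$, choose a Jordan domain $V_j'\supset\cK_{\zeta_j}$ with closure in $V_j\cap V_{j+1}$. It contains $\cK_\zeta$ for all $\zeta$ in a short arc around $\zeta_j$.

Over the half of this short arc that lies in $I_j$, let $V(\zeta)$ shrink from $V_j$ to $V_j'$. As boundaries we use the images of concentric circles under a homeomorphism from a closed annulus onto $\overline{V_j}\setminus V_j'$. Over the other half, let $V(\zeta)$ grow in the same way to $V_{j+1}$. On the rest of $I_j$, set $V(\zeta)=V_j$. The boundary curves move continuously, so $\mathcal V=\{(\zeta,w):w\in V(\zeta)\}$ is open. Also $\cK\subset\mathcal V\subset U$.

For $r$ close to $1$, the function $Q(r\,\cdot)$ has its graph in $\mathcal V$ and has $n(Q)$ poles in $\mD$. Keep its principal parts and replace the remainder by a long Taylor polynomial. This gives a rational $R$ with the same two properties.

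Let $\psi_\zeta:\mD\to V(\zeta)$ be the conformal map with $\psi_\zeta(0)=R(\zeta)$ and $\psi_\zeta'(0)>0$. By the Carath\'eodory kernel theorem \cite[Theorem~1.8]{Pom}, normalized Riemann maps converge locally uniformly when the bounding Jordan curves converge uniformly and the base points converge to an interior point. So $\psi_\zeta(\eta)$ is jointly continuous. The sets $\{(\zeta,\psi_\zeta(\eta)):|\eta|<s\}$ are open by Rouch\'e's theorem, and they exhaust $\mathcal V$ as $s\nearrow1$. Fix an $s<1$ for which this set contains $\cK$.

Choose $1<\tau<\tau'<1/s$. Approximate $\psi_\zeta(s\eta)$ uniformly on $\mT\times\{|\eta|\leq\tau'\}$ by truncating its Taylor series in $\eta$ and replacing all coefficients except $R$ by Laurent polynomials. Call the result $\phi$. The difference quotients of $\psi_\zeta(s\,\cdot)$ on $\{|\eta|\leq\tau\}$ are bounded away from $0$, uniformly in $\zeta$. By Cauchy's estimates the same holds for a close approximation, so $\phi$ is a tube. For a close approximation we also have $\cK\subset\cT_1$ by Rouch\'e's theorem, and $\overline{\cT_1}\subset U$ by compactness.
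\end{proof}

\begin{proposition}\label{prop_index}
Let $\phi$ be a tube with core $R$, and let $0<t\leq1$. Let $c$ be a rational map whose graph misses $\overline{\cT_t}$. Then every meromorphic $Q$ with $\Cl(Q)\subset\cT_t$ satisfies
$$
n(Q,c)-n(Q)=n(R,c)-n(R).
$$
\end{proposition}
\begin{proof}
Write $c=a/b$ with coprime polynomials. The left side is $W(bQ-a)$, and the right side is $\wind(bR-a)$. The function $|b(\zeta)w-a(\zeta)|$ is bounded below on $\overline{\cT_t}$. For $r$ close to $1$ we have $Q(r\zeta)=\phi(\zeta,\eta(\zeta))$, with $\eta$ continuous and $|\eta|<t$. Since $a$ and $b$ are uniformly continuous on $\overline\mD$, it follows for such $r$ that
$$
W(bQ-a)=\wind\big(b\,\phi(\cdot,\eta)-a\big).
$$
The homotopy $\sigma\eta$, $0\leq\sigma\leq1$, shows that this equals $\wind(bR-a)$.
\end{proof}

The next proposition produces the controller. We push a meromorphic function from the core out to the boundary of the tube, never letting it meet the core. The process can stop only if a pole is lost.

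\begin{proposition}\label{prop_RH}
Let $\phi$ be a tube with core $R$, and set $k=n(R)$. Suppose that every function that is meromorphic near $\overline\mD$ and has its graph in $\overline{\cT_1}$ has at least $k$ poles in $\mD$. Then for each $t_0\in(0,1)$ there is a rational $c$ whose graph misses $\overline{\cT_{t_0}}$ and for which $n(R,c)=0$.
\end{proposition}
\begin{proof}
{\em Step 1: coordinates.}
The map $(z,\eta)\mapsto(z,\phi(z,\eta))$ is injective on the compact set $\mT\times\overline\mD$, and locally biholomorphic at its points. So it is biholomorphic on a neighbourhood of this set in $\mC^2$. We write its inverse as $(z,w)\mapsto(z,E(z,w))$. For $z\in\mT$, the function $E$ is defined and smooth on all of $\cT_\tau$.

Write $\phi=R+\eta\,u(z,\eta)$. By injectivity, neither $u$ nor $\phi_\eta=\partial\phi/\partial\eta$ vanishes on $\mT\times\{|\eta|<\tau\}$. Both equal $a_1$ at $\eta=0$. Hence
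\begin{equation}\label{eq_wind_zero}
\wind\frac{u(\cdot,\eta(\cdot))}{\phi_\eta(\cdot,\eta(\cdot))}=0
\quad\text{for every continuous $\eta$ with $|\eta|<\tau$.}
\end{equation}

Write $R=N/D$ and $xN+yD=1$, with polynomials $N,D,x,y$. Then $\wind D=k$. Consider the Youla parametrization
$$
M_z(q)=\frac{N(z)q+y(z)}{D(z)q-x(z)}.
$$
This M\"obius map has determinant $-1$ and sends $\infty$ to $R(z)$. Where $D\neq0$,
\begin{equation}\label{eq_youla}
M_z(q)-R=\frac{1}{D(Dq-x)}.
\end{equation}
For a holomorphic function $q$, let $M(q)$ denote the map $z\mapsto M_z(q(z))$. It never meets $R$, and its poles are the zeros of $Dq-x$.

\smallskip
{\em Step 2: the equation.}
Let $\cS$ be the Sobolev algebra of absolutely continuous functions on $\mT$ with square integrable derivative. Let $\cS_\mR$ consist of its real-valued elements, and let $\cS_+=\cS\cap A(\mD)$. For $(t,v)\in\mR\times\cS_+$, define the following functions on $\mT$:
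$$
f=R+\frac{t}{D(Dv-tx)},\qquad \eta=E(\cdot,f),\qquad
\mathcal F(t,v)=\log\big|u(\cdot,\eta)\,D\,(Dv-tx)\big|.
$$
We do this on the open set where $Dv-tx$ has no zeros on $\mT$ and the graph of $f$ lies in $\cT_\tau$. Composition with smooth functions acts smoothly on $\cS$, so $\mathcal F$ is a $C^1$ map into $\cS_\mR$.

Since $f-R=\eta u$, we have $t=\eta uD(Dv-tx)$. So for $t>0$,
$$
f=M(v/t),\qquad \mathcal F(t,v)=\log(t/|\eta|).
$$
Let $\mathcal I$ be the set of $t\in[0,1]$ for which there is a $v$ with
$$
\mathcal F(t,v)=0\quad\text{and}\quad\wind(Dv-tx)=k.
$$
Then $0\in\mathcal I$, since we may take for $v$ the outer function with modulus $|a_1D^2|^{-1}$.

\smallskip
{\em Step 3: $\mathcal I$ is open in $[0,1]$.}
The derivative of $\mathcal F$ with respect to $v$ is
$$
h\mapsto\re(Ah),\qquad A=\frac{u(\cdot,\eta)}{\phi_\eta(\cdot,\eta)}\cdot\frac{D}{Dv-tx}.
$$
For $t>0$, this follows from $\mathcal F=\log(t/|\eta|)$ and $\partial f/\partial v=-t/(Dv-tx)^2$. For $t=0$ we have $\eta=0$ and $A=1/v$, and the formula is immediate.

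At a solution, $\wind A=0$ by \eqref{eq_wind_zero}. So $A$ has a logarithm in $\cS$. Harmonic conjugation preserves $\cS$, and hence there is a $g\in\cS_+$ with $Ae^{-g}>0$ on $\mT$. For $h=e^{-g}h_1$ we get $\re(Ah)=Ae^{-g}\re h_1$. Thus the derivative maps $\cS_+$ onto $\cS_\mR$, with a one-dimensional kernel. The implicit function theorem gives solutions for all nearby $t$, and the winding number condition persists.

\smallskip
{\em Step 4: $\mathcal I$ is closed.}
Let $t_j\in\mathcal I$ tend to $t>0$, with solutions $v_j$. Set $q_j=v_j/t_j$ and $f_j=M(q_j)$. Then $f_j$ has $k$ poles in $\mD$, and $f_j(\zeta)\in\phi(\zeta,t_j\mT)$ for all $\zeta$. We apply Proposition~\ref{prop_compact} twice: to the $f_j$ with $\cL=\overline{\cT_t}$, and to the holomorphic functions $q_j$ with
$$
\cL=\{(\zeta,q)\in\mT\times\hC:(\zeta,M_\zeta(q))\notin\cT_t\}.
$$
The second set is compact, and it omits $q=\infty$ because $M_\zeta(\infty)=R(\zeta)$. The complement in $\mC$ of each fibre is homeomorphic to a punctured disk, so it is connected.

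We obtain a holomorphic limit $q$ and a meromorphic limit $f=M(q)$, with $n(f)\leq k$. The first application gives $\Cl(f)\subset\overline{\cT_t}$. The second shows that $\Cl(f)$ misses $\cT_t$. Therefore $\eta(z)=E(z,f(z))$ is holomorphic on some annulus $\mA_\rho$, and
$$
|\eta(z)|\to t\quad\text{as }|z|\to1.
$$
By the Schwarz reflection principle, $\eta$ extends holomorphically across $\mT$. So does $f=\phi(\cdot,\eta)$. Since $f\neq R$ on $\mT$, so does $q$, by \eqref{eq_youla}. The hypothesis now forces $n(f)=k$, that is, $\wind(Dq-x)=k$. Thus $v=tq$ shows that $t\in\mathcal I$.

\smallskip
{\em Step 5: conclusion.}
It follows that $1\in\mathcal I$. For the corresponding $v$, the graph of $M(v)$ misses $\cT_1$, and so it misses the compact set $\overline{\cT_{t_0}}$. Take $c=M(q)$, where $q$ is a polynomial close enough to $v$.
\end{proof}

\begin{theorem}[Duality]\label{thm_duality}
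Let $\cK$ be a template with $\cM(\cK)\neq\emptyset$.
\begin{enumerate}
\item For all $Q,Q'\in\cM(\cK)$ and $c,c'\in\cR(\cK)$,
$$
n(Q,c)+n(Q',c')=n(Q,c')+n(Q',c).
$$
\item There exist $Q_*\in\cM(\cK)$ and $c_*\in\cR(\cK)$ with $n(Q_*,c_*)=0$. One can take $c_*$ nonzero at any prescribed point.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $a/b\in\cR(\cK)$, with polynomials satisfying $xa+yb=1$. The fibrewise M\"obius map $w\mapsto(xw+y)/(a-bw)$ has determinant $1$ and sends $a/b$ to $\infty$. It preserves templates, rationality and the numbers $n(Q,c)$. So we may assume that $\cK$ is bounded.

(1) By Proposition~\ref{prop_tube}, there is a tube with $\cK\subset\cT_1$ such that $\overline{\cT_1}$ misses the graphs of $c$ and $c'$. By Proposition~\ref{prop_index},
$$
n(Q,c)-n(Q,c')=n(R,c)-n(R,c'),
$$
and the right side does not depend on $Q$.

(2) Choose $Q_*\in\cM(\cK)$ with the least number $k$ of poles. By Proposition~\ref{prop_compact}, some neighbourhood $U$ of $\cK$ contains the graph of no function that is meromorphic near $\overline\mD$ with fewer than $k$ poles in $\mD$. Take a tube with $\cK\subset\cT_1\subset\overline{\cT_1}\subset U$ and $n(R)=k$. By compactness, $\cK\subset\cT_{t_0}$ for some $t_0<1$. Let $c_*$ be given by Proposition~\ref{prop_RH}. Then $c_*\in\cR(\cK)$, and Proposition~\ref{prop_index} gives $n(Q_*,c_*)=n(R,c_*)=0$.

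Finally, return to the original coordinates. Since $\chi(Q_*,c_*)$ is bounded below on $\mD$, we may add any small constant to $c_*$.
\end{proof}

We now attach templates to a plant.

\begin{definition}
Let $P$ be a scalar stabilizable plant, and let $0\leq\beta<1$. Set
$$
\Omega_\zeta=\{w\in\hC:\chi(w,w')>\beta\text{ for all }w'\in\Cl(P,\zeta)\}.
$$
A rational $C_0$ is a {\em trial controller at level $\beta$} if $1/C_0(\zeta)\in\Omega_\zeta$ for all $\zeta\in\mT$. Two trial controllers are {\em equivalent}, written $C\sim C_0$, if $1/C(\zeta)$ and $1/C_0(\zeta)$ lie in the same component of $\Omega_\zeta$ for every $\zeta$. The {\em filled cluster set} of the class of $C_0$ is the set $\cK$ whose fibre $\cK_\zeta$ is the complement of that component.
\end{definition}

This $\cK$ is a template. Indeed, $\hC\setminus\Omega_\zeta$ is a closed chordal neighbourhood of a connected set, so it is connected. Adding components of $\Omega_\zeta$ keeps it connected. To see that $\cK$ is closed, let $w\notin\cK_\zeta$. Some compact connected subset of $\Omega_\zeta$ contains $w$ and $1/C_0(\zeta)$ in its interior. Since $\Cl(P)$ is compact, this subset lies in $\Omega_{\zeta'}$ for all $\zeta'$ near $\zeta$. So a neighbourhood of $(\zeta,w)$ misses $\cK$.

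We arrive at the main result.

\begin{theorem}\label{thm_main}
Let $P$ be a scalar stabilizable plant over $H^\infty$, and let $0\leq\beta<1$.
\begin{enumerate}
\item Every rational $C$ with $\mu_{P,C}>\beta$ is a trial controller at level $\beta$. Trial controllers exist if and only if $\mess(P)>\beta$.
\item Let $C_0$ be any trial controller, and let $\cK$ be the filled cluster set of its class. Then
$$
\min_{C\sim C_0}n(P,1/C)=n(P,1/C_0)-\min_{Q\in\cM(\cK)}n(Q,1/C_0).
$$
\item The class of $C_0$ contains a controller with $\mu_{P,C}>\beta$ if and only if no $Q\in\cM(\cK)$ satisfies $n(Q,1/C_0)<n(P,1/C_0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (1) follows from \eqref{eq_margin} and Lemma~\ref{lem_section}.

For (2), note that $P\in\cM(\cK)$, and that $C\sim C_0$ means $1/C\in\cR(\cK)$. Take $Q_*$ and $c_*\not\equiv0$ from Theorem~\ref{thm_duality}. Then
$$
n(Q,c)=n(Q,c_*)+n(Q_*,c)\qquad(Q\in\cM(\cK),\ c\in\cR(\cK)).
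$$
All terms are nonnegative. So the minimum on the left in (2) is $n(P,c_*)$, and the minimum on the right is $n(Q_*,1/C_0)$. Their sum is $n(P,1/C_0)$.

Part (3) follows from (2) and \eqref{eq_boundary_margin}.
\end{proof}

If every $\Omega_\zeta$ is connected, then there is at most one class to test. Taking $\beta=0$ and $C_0=0$ gives the statement from the introduction.

\begin{corollary}\label{cor_simple}
Let $P$ be a scalar stabilizable plant that is bounded near $\mT$, with $\mC\setminus\Cl(P,\zeta)$ connected for every $\zeta$. Then $P$ is stabilized by a rational controller if and only if there is no meromorphic $Q$ with $\Cl(Q)\subset\Cl(P)$ and $n(Q)<n(P)$.
\end{corollary}

\subsection{Robust stabilization for templates of arbitrary shape}\label{subsec_robust}

A template can also be read as a description of uncertainty. Its fibres may be intervals, polygons, sectors or arcs, and they need not be convex.

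\begin{theorem}\label{thm_robust}
Let $\cK$ be a bounded template such that some element of $\cM(\cK)$ has exactly $k$ poles in $\mD$. Let $\cP_\epsilon$ be the set of rational plants with exactly $k$ poles in $\mD$ whose graph lies in the $\epsilon$-neighbourhood of $\cK$ in $\mT\times\mC$. The following are equivalent.
\begin{enumerate}
\item For some $\epsilon>0$, there is a rational $C$ with $\inf_{P\in\cP_\epsilon}\mu_{P,C}>0$.
\item For some $\epsilon>0$, we have $\inf_{P\in\cP_\epsilon}\mopt(P)>0$.
\item For some $\epsilon>0$, any three plants in $\cP_\epsilon$ have a common stabilizing controller, rational or not.
\item No element of $\cM(\cK)$ has fewer than $k$ poles in $\mD$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (4), and take $Q_*$ and $c_*\not\equiv0$ from Theorem~\ref{thm_duality}. Since $n(Q)=n(Q,c_*)+n(Q_*)$ on $\cM(\cK)$, we have $n(Q_*)=k$. Choose a tube with $\cK\subset\cT_1$ such that $\overline{\cT_1}$ misses the graph of $c_*$. For small $\epsilon$, each $P\in\cP_\epsilon$ has its graph in $\cT_1$. So $n(P,c_*)=n(Q_*,c_*)=0$ by Proposition~\ref{prop_index}, and (1) follows from \eqref{eq_boundary_margin}. Clearly (1) implies (2) and (3).

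Now suppose that (4) fails, and fix $\epsilon>0$. There is a rational $R$ with $k-1$ poles in $\mD$ whose graph lies within $\epsilon/2$ of $\cK$. To get it, take an element of $\cM(\cK)$ with fewer than $k$ poles, dilate it, approximate it, and add poles with small residues if needed. Choose a disk $\Delta\subset\mD$, with centre $z_0$, that contains no pole of $R$. Choose a point $z_1\in\mD\setminus\overline\Delta$ that is not a pole of $R$. Set
$$
g_0=\frac{\lambda}{z-z_0},\qquad g_\pm=\pm\frac\epsilon8(z-z_0)+\frac{\lambda}{z-z_1}.
$$
For small $\lambda>0$, the plants $R+g_0$ and $R+g_\pm$ belong to $\cP_\epsilon$.

As $\lambda\to0$, the maps $R+g_0$ are not chordally equicontinuous at $z_0$. But plants with margins bounded below are equicontinuous there, by Cauchy's estimates for $H(P,C)$ and \eqref{eq_gap}. So (2) fails.

For (3) we use a normal family argument of a kind familiar in simultaneous stabilization \cite{Blo}. Suppose that $C_\lambda$ stabilizes all three plants, for a sequence $\lambda\to0$. On $\Delta$, the map $e_\lambda=1/C_\lambda-R$ avoids $g_0,g_+,g_-$. On $\Delta\setminus\{z_0\}$, these three functions tend to limits that are distinct at every point. By Montel's theorem, applied to the cross ratio, a subsequence of $e_\lambda$ converges there. Its limit is not identically equal to both $\lim g_+$ and $\lim g_-$. Say it differs from $\lim g_+$. By Hurwitz's theorem it then avoids $\lim g_+$.

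So the functions $b_\lambda=1/(e_\lambda-g_+)$, which are holomorphic in $\Delta$, converge uniformly on circles around $z_0$. Hence they converge in $\Delta$ to a holomorphic $b$. Since $e_\lambda$ avoids $g_0$, the function
$$
(z-z_0)(1+g_+b_\lambda)-\lambda b_\lambda
$$
has no zeros in $\Delta$. Its limit $(z-z_0)(1+\frac\epsilon8(z-z_0)b)$ has a simple zero at $z_0$, which contradicts Hurwitz's theorem. So (3) fails.
\end{proof}

\section{Rational controllers for matrix plants}\label{sec_matrix}

In this section $P$ is a stabilizable $p\times m$ plant. Call a holomorphic matrix function $\Pi$ on $\mD$ a {\em projection for $P$} if each $\Pi(z)$ is an idempotent with range $\Gamma_P(z)$. We first give a condition under which the controller can be dilated while the plant stays fixed.

\begin{proposition}\label{prop_dilate}
Let $\Pi$ be a projection for $P$, and let $\Lambda=\ker\Pi$. Suppose that for some $r\in(0,1)$ and $\gamma>0$,
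$$
\mu(\Gamma_P(s\zeta),\Lambda(r\zeta))\geq\gamma\qquad(\zeta\in\mT,\ r\leq s<1).
$$
Then $\mrat(P)\geq\gamma$.
\end{proposition}
\begin{proof}
Set $L=G^\ell\Pi$, so that $LG=I$ and $\ker L=\Lambda$. For $r\leq s<1$, the function $\zeta\mapsto\det(L(r\zeta)G(s\zeta))$ has no zeros on $\mT$. It equals $1$ when $s=r$, so its winding number is always $0$.

Let $0<\epsilon<\gamma$. If $s$ is close to $1$, uniform continuity of $\Lambda(r\,\cdot)$ on $\overline\mD$ gives
$$
\mu(\Gamma_P(s\zeta),\Lambda(r\sigma\zeta))\geq\gamma-\epsilon\qquad(\zeta\in\mT,\ s\leq\sigma\leq1).
$$
Moving $\sigma$ from $1$ to $s$, we see that $d(z)=\det(L(rz)G(z))$ has $W(d)=0$. So $d$ has no zeros in $\mD$, and the projection onto $\Gamma_P(z)$ along $\Lambda(rz)$ is holomorphic. By the maximum principle,
$$
\mu(\Gamma_P(z),\Lambda(rz))\geq\gamma-\epsilon\qquad(z\in\mD).
$$
The matrix $L(r\,\cdot)$ has full row rank on $\overline\mD$. Approximate it there by a polynomial matrix $[\,-\widetilde N_C\ \ \widetilde D_C\,]$, with $\widetilde D_C$ invertible at a prescribed point. For a close approximation, $C=\widetilde D_C^{-1}\widetilde N_C$ has $\mu_{P,C}\geq\gamma-2\epsilon$ by \eqref{eq_margin}.
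\end{proof}

Next we blend a stabilizing controller with a rational one that only avoids the cluster sets. The function $\psi$ below plays the part of the usual roll-off filter.

\begin{proposition}\label{prop_blend}
Let $0<\beta<\min\{\mopt(P),\mess(P)\}$. There is a nonconstant finite Blaschke product $b$ such that, whenever $\psi\in 1+bA(\mD)$,
\begin{equation}\label{eq_blend}
\mrat(P)\geq\inf_{\mT}\ \max\Big\{\beta-\frac{2|\psi|}{\beta},\ \
\frac{\beta}{|\psi|+|1-\psi|}-\osc_P\Big\}.
\end{equation}
\end{proposition}
\begin{proof}
Choose $C_1$ with $\mu_{P,C_1}>\beta$, and set $\Pi_1=H(P,C_1)$. By Lemma~\ref{lem_section} and compactness, there are a rational $C_0$ and a $\rho<1$ with
\begin{equation}\label{eq_C0}
\mu(\Gamma_P(s\zeta),\Lambda_{C_0}(r\zeta))\geq\beta\qquad(\zeta\in\mT,\ r,s\in(\rho,1)).
\end{equation}
So $\Pi_0=H(P,C_0)$ has norm at most $1/\beta$ on $\mA_\rho$, and it has finitely many poles in $\mD$. Choose $b$ such that $b\Pi_0$ is holomorphic.

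For $\psi\in1+bA(\mD)$, set $\Pi=(1-\psi)\Pi_0+\psi\Pi_1$. This function is holomorphic, maps into $\Gamma_P$ and fixes $\Gamma_P$ pointwise. So it is a projection for $P$. On $\mA_\rho$ we have
$$
\|\Pi-\Pi_0\|\leq\frac{2|\psi|}\beta,\qquad \|\Pi\|\leq\frac{|\psi|+|1-\psi|}\beta .
$$
Let $\Lambda=\ker\Pi$ and $\rho<r\leq s<1$. The first bound, with \eqref{eq_gap} and \eqref{eq_C0}, gives
$$
\mu(\Gamma_P(s\zeta),\Lambda(r\zeta))\geq\beta-\frac{2|\psi(r\zeta)|}{\beta}.
$$
The second gives
$$
\mu(\Gamma_P(s\zeta),\Lambda(r\zeta))\geq
\frac{\beta}{|\psi(r\zeta)|+|1-\psi(r\zeta)|}-\delta(\Gamma_P(s\zeta),\Gamma_P(r\zeta)).
$$

Let $\gamma$ be a positive number smaller than the right side of \eqref{eq_blend}. (If there is none, there is nothing to prove.) Suppose that the hypothesis of Proposition~\ref{prop_dilate} fails for every $r$. Then there are $r_j\to1$, $s_j\in[r_j,1)$ and $\zeta_j\to\zeta$ at which both lower bounds are less than $\gamma$. But
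$$
\limsup_{j\to\infty}\delta(\Gamma_P(s_j\zeta_j),\Gamma_P(r_j\zeta_j))\leq\osc_P(\zeta).
$$
So the maximum in \eqref{eq_blend} is at most $\gamma$ at $\zeta$, a contradiction. Hence $\mrat(P)\geq\gamma$.
\end{proof}

\begin{theorem}\label{thm_szego}
Let $P$ be a stabilizable matrix plant with
$$
\int_\mT\log\osc_P(\zeta)\,|d\zeta|=-\infty .
$$
Then $P$ is stabilized by a rational controller if and only if $\mess(P)>0$.
\end{theorem}
\begin{proof}
Necessity follows from \eqref{eq_easy}. For sufficiency, take $\beta$ and $b$ as in Proposition~\ref{prop_blend}, and set $\epsilon=\beta^2/4$.

Since $\osc_P$ is upper semicontinuous and at most $1$, there are smooth positive functions $w_j$ with $\osc_P\leq w_j\leq2$ and $\int_\mT\log w_j\to-\infty$. The outer function $O_j$ with modulus $w_j$ is invertible in $A(\mD)$. By Harnack's inequality, $O_j\to0$ locally uniformly in $\mD$. Let $S_j$ be the polynomial of degree less than $\deg b$ that interpolates $O_j$ at the zeros of $b$, with multiplicities. Then $S_j\to0$ uniformly on $\overline\mD$. So for large $j$, the function $\psi=S_j/O_j$ belongs to $1+bA(\mD)$ and satisfies
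$$
|\psi|\osc_P\leq\epsilon^2\quad\text{on }\mT.
$$

Where $|\psi|\leq\epsilon$, the first term in \eqref{eq_blend} is at least $\beta/2$. Where $|\psi|>\epsilon$, we have
$$
(|\psi|+|1-\psi|)\osc_P\leq\epsilon+2\epsilon^2\leq3\beta/4 .
$$
So there the second term is at least $\beta/(4+8\|\psi\|_\infty)$. Hence $\mrat(P)>0$.
\end{proof}

For the next result we use the Rudin--Carleson theorem (see \cite{Gar}). It says that a continuous function on a closed null subset of $\mT$ extends to an element of $A(\mD)$ with the same supremum norm.

\begin{theorem}\label{thm_margin}
Let $P$ be a stabilizable matrix plant with $\osc_P=0$ almost everywhere. Then
$$
\mrat(P)=\min\Big\{\mopt(P),\ \inf_{\zeta\in\mT}\ \max_{Y\in\Gr_p}\ \min_{X\in\Cl(P,\zeta)}\mu(X,Y)\Big\}.
$$
\end{theorem}
\begin{proof}
By \eqref{eq_pointwise} and \eqref{eq_easy}, it is enough to show that $\mrat(P)\geq\beta$ for each $\beta$ as in Proposition~\ref{prop_blend}. Let $b$ be the corresponding Blaschke product, and let $\epsilon>0$.

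The set $Z=\{\osc_P\geq\epsilon\}$ is closed and null. So there is a $g\in A(\mD)$ with $\|g\|_\infty\leq1$ and $bg=1$ on $Z$. Let $\theta$ be the conformal map of $\mD$ onto the convex domain
$$
\{w:|w|+|1-w|<1+\epsilon,\ \re w>0\}
$$
whose continuous extension satisfies $\theta(0)=1$ and $\theta(1)=0$. Then $\psi=\theta\circ(bg)$ belongs to $1+bA(\mD)$. On $Z$ we have $\psi=0$, so the first term in \eqref{eq_blend} equals $\beta$. Off $Z$, the second term is at least $\beta/(1+\epsilon)-\epsilon$. Now let $\epsilon\to0$.
\end{proof}

Transplanting by $s=(1+z)/(1-z)$ gives the following form, which applies to stabilizable delay systems of both retarded and neutral type.

\begin{corollary}\label{cor_halfplane}
Let the matrix plant $P$ be stabilizable over $H^\infty$ of the right half plane, and meromorphic across the imaginary axis. Then the supremum of $\mu_{P,C}$ over proper rational $C$ equals
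$$
\min\Big\{\mopt(P),\ \sup_{C_\infty\in\mC^{m\times p}}\
\liminf_{|s|\to\infty,\ \re s>0}\mu(\Gamma_P(s),\Lambda_{C_\infty})\Big\}.
$$
\end{corollary}
\begin{proof}
Only the cluster set at $\infty$ can have more than one element, and the subspaces $\Lambda_{C_\infty}$ are dense in $\Gr_p$.
\end{proof}

So for these plants, the only further limit on rational controllers is the margin that a static gain can achieve at high frequencies.

\subsection{Real coefficients}\label{subsec_real}

Call a function or a map into $\Gr_k$ {\em real} if $F(\bar z)=\overline{F(z)}$. The results above have the following real versions.

{\em Suppose that $\cK$ is invariant under $(\zeta,w)\mapsto(\bar\zeta,\bar w)$, and that $\cM(\cK)$ and $\cR(\cK)$ contain real elements. Then $Q_*$ and $c_*$ in Theorem~\ref{thm_duality} can be taken real.} In particular, if $P$ and $C_0$ are real, the minimum in Theorem~\ref{thm_main} is attained by a real controller.

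To see this, normalize with real polynomials, and take $Q_*$ with the fewest poles among the real elements of $\cM(\cK)$. Limits of real functions are real. So some symmetric neighbourhood $U$ contains the graph of no real function with fewer poles. In Proposition~\ref{prop_tube}, make $\pm1$ division points, with symmetric domains $V_j'$ there. Construct $V(\zeta)$ on the upper half circle and reflect. Then $\phi$ can be taken to have real coefficients. In Proposition~\ref{prop_RH}, restrict $\mathcal F$ to real $v$, so that its values are even functions. The derivative is still onto: if $h$ solves $\re(Ah)=g$ with $g$ even, then so does $\frac12(h(z)+\overline{h(\bar z)})$. Step~4 uses the hypothesis only for a real $f$. The rest is unchanged.

{\em For real $P$, Theorems~\ref{thm_szego} and~\ref{thm_margin} hold for real controllers, provided that only real maps $Y$ are admitted in $\mess(P)$.} In \eqref{eq_pointwise} and Theorem~\ref{thm_margin} this means that $Y=\overline Y$ at $\zeta=\pm1$. In Corollary~\ref{cor_halfplane} it means that $C_\infty$ is real.

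Indeed, the sections and frames in Lemma~\ref{lem_section} can be built on the upper half circle, with real values at $\pm1$, and then reflected. So $C_0$ can be taken real. Averaging $\Pi_1(z)$ with $\overline{\Pi_1(\bar z)}$ gives a real projection for $P$ of no larger norm. The functions $b$, $O_j$, $S_j$, $g$ and $\theta$ can all be chosen real, and then $\Pi$ is real. Finally, the real functions holomorphic near $\overline\mD$ form a principal ideal domain. So $\ker\Pi(r\,\cdot)$ is the kernel of a real matrix of full row rank, which we approximate by a real polynomial matrix.

\section{Computational examples}\label{sec_examples}

\subsection{A delay plant for which no margin is lost}

Let $P(s)=e^{-sT}s/(s-a)$ with $T,a>0$, as in \cite{Sas}. Its cluster set at $\infty$ is $\overline\mD$, so $\mess(P)=1/\sqrt2$. A normalized coprime factorization is given by
$$
G(s)=\frac1{\sqrt2s+a}\begin{bmatrix}se^{-sT}\\ s-a\end{bmatrix}.
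$$
If $C$ stabilizes $P$, then $H(P,C)=GL$ with $LG=1$. Since $|G|=1$ on the imaginary axis, $\|L\|_\infty=1/\mu_{P,C}$. So $\mu_{P,C}\leq|G(s)|$ throughout the half plane. Letting $s\to+\infty$ gives $\mopt(P)\leq1/\sqrt2$. By Corollary~\ref{cor_halfplane},
$$
\mrat(P)=\mopt(P),
$$
although $P$ is far from every rational plant.

\subsection{A delay plant for which margin is lost}

Let $P(s)=e^{-s}/(1-\kappa e^{-2s})$ with $0<\kappa\leq1$. For $C=-\kappa e^{-s}$ we get
$$
H(P,C)=\begin{bmatrix}e^{-s}\\1-\kappa e^{-2s}\end{bmatrix}\begin{bmatrix}\kappa e^{-s}&1\end{bmatrix},
$$
so $\mopt(P)\geq1/\sqrt{10}$. The cluster set of $1/P$ at $\infty$ is the complement of the open ellipse with centre $0$ and semi-axes $1\mp\kappa$. A disk inside this ellipse has Euclidean radius at most $1-\kappa$. For a given Euclidean radius, the chordal radius is largest when the centre is $0$. So
$$
\mrat(P)=\mess(P)=\frac{1-\kappa}{\sqrt{1+(1-\kappa)^2}},
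$$
which is the margin of $C=0$. For $\kappa=1$, the plant is the transport system of \cite{BCH}, and no rational controller stabilizes it.

\subsection{A threshold given by logarithmic capacity}

From now on, $B$ is a Blaschke product whose zeros accumulate at every point of $\mT$. Let $O$ be an outer function whose boundary modulus is a continuous function $\varrho$. We shall use the classical fact that
\begin{equation}\label{eq_seidel}
\Cl(OB,\zeta)=\{w:|w|\leq\varrho(\zeta)\}.
\end{equation}
The inclusion $\subset$ holds because $|OB|$ is at most the Poisson integral of $\varrho$. Suppose that $|w|<\varrho(\zeta)$ and $w$ is not a cluster value. Then $1/(OB-w)$ is bounded near $\zeta$. By the two-constants theorem, $w$ is then at distance at least $\varrho(\zeta)-|w|$ from the cluster set. So such $w$ form an open and closed subset of the open disk. This subset omits $0$, and hence it is empty.

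Let $\theta$ be a conformal map of $\mD$ onto a bounded Jordan domain $V$, and let
$$
P(z)=\frac{\lambda}{z}+\theta(B(z)),\qquad\lambda\neq0.
$$
This plant is stabilizable, has one unstable pole, and has $\mess(P)>0$. We claim that {\em it is stabilized by a rational controller if and only if $|\lambda|$ exceeds the logarithmic capacity of $\overline V$.}

By \eqref{eq_seidel}, $\Cl(P,\zeta)=\lambda/\zeta+\overline V$. So by Corollary~\ref{cor_simple}, there is no rational controller exactly when some meromorphic $g$ has all its cluster values in $\overline V$ and $g+\lambda/z$ is holomorphic.

Suppose that $g$ exists. Let $\mathcal G$ be the Green function of $\hC\setminus\overline V$ with pole at $\infty$, extended by $0$. Then $\mathcal G(g(z))+\log|z|$ is subharmonic in $\mD$ and tends to $0$ at $\mT$. Its value at $0$ is $\log|\lambda|-\log\operatorname{cap}\overline V$. Hence $|\lambda|\leq\operatorname{cap}\overline V$.

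Conversely, suppose that $|\lambda|\leq\operatorname{cap}\overline V$. By continuity, $\theta(t\overline\mD)$ has capacity $|\lambda|$ for some $t\in(0,1]$. Let $g$ map $\mD$ conformally onto the exterior of this set, with $g(0)=\infty$. After a rotation of $\mD$, its residue is $-\lambda$.

\subsection{Sharpness of Theorem~\ref{thm_szego}}

Let $w\geq0$ be any continuous function on $\mT$ with $\log w$ integrable. Let $O$ be the outer function with modulus $w/2$, and set
$$
P=\frac{O(0)}{z}+OB,\qquad Q=\frac{O(0)-O}{z}.
$$
By \eqref{eq_seidel}, $\Cl(P,\zeta)$ is the closed disk with centre $O(0)/\zeta$ and radius $w(\zeta)/2$. So $P$ is a stabilizable plant with $\osc_P\leq w$ and $\mess(P)>0$. But $Q$ has no poles, and $\Cl(Q)\subset\Cl(P)$. By Corollary~\ref{cor_simple}, no rational controller stabilizes $P$.

\subsection{The unrestricted matrix problem}

Let $z_1,\dots,z_l\in\mD$ be distinct, and let $A_1,\dots,A_l$ be $m\times m$ matrices of spectral radius less than $1$. The {\em spectral Nevanlinna--Pick problem} \cite{BFT}, in its strict form, asks for a rational $T$ with $T(z_j)=A_j$ that has no poles and has spectral radius less than $1$ on $\overline\mD$.

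Let $T_0$ be a polynomial matrix with $T_0(z_j)=A_j$, let $b=\prod_j(z-z_j)$, and set
$$
P=bB\,(I-BT_0)^{-1}.
$$
The function $\det(I-BT_0)$ is congruent to $1$ modulo $B$ and does not vanish at the $z_j$. So this factorization is coprime, and $P$ is stabilizable. Let $C=\widetilde D_C^{-1}\widetilde N_C$ be a coprime polynomial factorization of a rational controller. Then $C$ stabilizes $P$ exactly when $d(z,B(z))$ is invertible in $H^\infty$, where
$$
d(z,\lambda)=\det\big(\widetilde D_C-\lambda(\widetilde D_CT_0+b\widetilde N_C)\big)(z).
$$
In that case $d$ has no zeros on $\mT\times\overline\mD$, by \eqref{eq_seidel}. Deforming $B$ linearly to a constant $\lambda\in\overline\mD$ gives $\wind d(\cdot,\lambda)=0$. So $d$ has no zeros on $\overline\mD\times\overline\mD$, which says that $T=T_0+bC$ solves the interpolation problem. Conversely, a solution $T$ gives the stabilizing controller $(T-T_0)/b$.

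Thus a criterion for rational stabilizability of all matrix plants would also decide the spectral Nevanlinna--Pick problem.

\end{document}
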